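# Losing a Few Packets Instead of a Frame: The Large-Array Latency Limit of Massive MIMO with Long Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Sun, Shroff and Sabharwal bounded the mean latency of a massive MIMO uplink from below by one frame plus an outage probability. Their bound assumes that all packets in a frame share one code block. We determine how far it can be improved by arbitrary coding, hybrid ARQ, delayed feedback and power control. We use their decoupled zero-forcing model, with independent Rayleigh subcarriers and interference modeled as Gaussian noise of fixed power. The number of subcarriers and the per-symbol packet size are fixed. The blocklength tends to infinity first, followed by the number of antennas $M$.

Suppose that $\lambda$ packets arrive per frame and that the load $R$ satisfies $e^R=o(M)$. The minimum latency in excess of one frame is then asymptotic to $\kappa\epsilon/\lambda$. Here $\epsilon$ is the outage probability, and $\kappa$ is the exponential of the entropy of a truncated geometric law. Since $\kappa$ is bounded, the gain over $\epsilon$ has order exactly $\log M$ at any fixed utilization $\rho\in(0,1)$. A non-Gaussian layered code attains the limit without power adaptation. For two or more subcarriers and such $\rho$, standard Gaussian layering with a common power split gains at most a constant factor.

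## I. Introduction

A packet that is not decoded in its arrival frame waits at least one more frame. In a large array, decoding failures are rare, and the mean latency depends on how often they occur and how many packets they affect.

Du et al. [1] optimize the first quantity. They encode each frame as one block and choose its rate and target error rate. For this class they give the lower bound $1+\epsilon_o/(1-\epsilon_o)$, where $\epsilon_o$ is the outage probability at the arrival rate, and they propose the policy LYRRC to approach it. Every failure in this class delays all $\lambda$ new packets, and at fixed utilization $\lambda$ grows like $\log M$.

However, a typical outage misses the required rate by only about $1/M$ nats. We ask how many packets such a narrow miss must cost. In the long-block model of Section II, our contributions are the following.

- We prove that every policy delays at least $(1-o(1))\kappa\epsilon$ packets per frame on average. The bound allows arbitrary codes, complete feedback about earlier frames, and arbitrary power allocation over time and frequency.
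- We construct a policy that attains this bound for every fixed number of subcarriers. It uses constant mean power, packet acknowledgments and shared random codebooks. If each packet carries one bit per subcarrier symbol, then $\kappa\to4$ as $\lambda\to\infty$, so the cost $\lambda\epsilon$ falls to $4\epsilon$.
- We show that the usual Gaussian layers, with a common power split and the standard joint decoding rule, do not attain the bound on two or more subcarriers when $0<\rho<1$. For $\rho\le1/2$ they give no first-order gain at all.

*Related Work:* Layering against an unknown channel is the broadcast approach of Cover [2] and of Shamai and Steiner [3]. Steiner and Shamai [4] combined it with a queue and bounded the resulting delay, so the idea that layers reduce latency is theirs. Expected rate on a scalar fading channel is well understood [3], [5], and Mahmood [6] recently studied layering of equal-size messages there. For one subcarrier, our constant comes from optimizing this classical scheme.

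With several subcarriers, the fading states are not ordered by degradation. Whiting and Yeh [7] and Cohen, Steiner and Shamai [8] studied layering for such channels, and the survey [9] describes the general multi-antenna problem as open. We know of no earlier matching bounds on packet loss or latency for continuously fading parallel channels. Abbe and Zheng [10] showed in other settings that non-Gaussian inputs can help on fading broadcast channels.

Our converse builds on the entropy-power argument of Bergmans [11] and the reverse-hypercontractivity method of Liu, van Handel and Verdú [12]. Our code exploits the known saturation of a random code's mutual information at its rate; see, for example, [13]. The new step is to use this saturation so that, near outage, every layer responds only to the *total* capacity of the subcarriers.

Section II states the problem. Section III gives the lower bound and the matching policy. Section IV treats Gaussian layers, Section V evaluates the constant, and Section VI concludes. Full proofs are in the appendices.

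*Notations:* Logarithms are natural, and $x^+=\max(x,0)$. We write $f\cong g$ if $f/g\to1$ as $M\to\infty$. The geometric mean over the subcarrier index $n$ is denoted by $\mathrm{GM}$. Implied constants depend only on the fixed system parameters.

## II. System Model and Problem Formulation

### A. System Model

*1) Physical Layer Model:* A frame has $\ell$ symbols on each of $N$ subcarriers. After beamforming and normalization, the base-station observes

$$\mathbf y_n=\mathbf x_n+\sqrt{\sigma_n}\,\mathbf z_n,\qquad \mathbf z_n\sim\mathcal{CN}(0,\mathbf I_\ell),\qquad \sigma_n=\frac1{aG_n}.\tag{1}$$

The gains $G_n$ have the Gamma$(m,1)$ law, where $m=M-K+1$ and $K$ is the number of users. Gains and noises are independent across subcarriers and frames. Only the base-station knows the current gains. Power is measured in units of the budget $P$, and a frame uses power $\bar p=\sum_n\|\mathbf x_n\|^2/(N\ell)$.

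This is the decoupled zero-forcing link of [1, Sec. V], with its residual interference taken to be independent Gaussian noise. In the notation of [1],

$$a=\frac{\gamma P}{1+K/\tau+p_I}\cdot\frac{\tau p_\tau\gamma}{1+\tau p_\tau\gamma}.$$

With $K=1$ and $a=\gamma P$, it is the exact single-user channel under perfect estimation. We do not treat the variant in [1, Sec. II] whose estimation noise grows with the data power.

*2) Buffer Dynamics:* At the start of each frame, $\lambda$ independent packets arrive, each uniform on $\lceil e^{\ell L}\rceil$ values. At the end of the frame, the base-station makes one guess for each outstanding packet. Correctly guessed packets are acknowledged and leave the buffer. Error detection and feedback are ideal, and the buffer is infinite. Let $b_j$ be the backlog after frame $j$, with $b_0=0$.

### B. Latency Minimization Problem

A *policy* may transmit any function of the packets that have arrived, the base-station's observations in earlier frames, and common randomness. As in [1], we measure latency through Little's law. The problem is to minimize

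$$D=1+\limsup_{F\to\infty}\frac1{\lambda F}\sum_{j=1}^F E[b_j]\quad\text{subject to}\quad\limsup_{F\to\infty}\frac1F\sum_{j=1}^F E[\bar p_j]\le1.\tag{2}$$

Let $D^*(M)$ be the limit inferior, as $\ell\to\infty$, of the optimal value.

Put $h=L/N$ and $R=\lambda h$. Throughout, $N,L,K,a$ are fixed, and $\lambda=\lambda(M)$ is a positive integer with

$$e^R=o(M).\tag{3}$$

This covers fixed $\lambda$, as well as the scaling $R\cong\rho\log M$ of [1] for every $\rho\in(0,1)$.

The subcarrier capacities, their mean and the outage probability are

$$c_n=\log(1+aG_n),\qquad \bar c=\frac1N\sum_nc_n,\qquad \epsilon=\Pr[\bar c<R].$$

The quantity $\epsilon_o$ of [1] is the same probability with $\log(aG_n)$ in place of $c_n$. Thus $\epsilon\le\epsilon_o$, and we measure all gains against the smaller number.

Finally, define

$$u=1-e^{-R},\qquad w_i=\frac{e^{-(i-1)h}-e^{-ih}}{u}\quad(1\le i\le\lambda),\qquad \kappa=\exp\Big(-\sum_iw_i\log w_i\Big).\tag{4}$$

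The $w_i$ sum to one and have order $e^{-ih}$. Hence $\kappa$ is bounded, and $1\le\kappa\le\lambda$.

## III. Large-Array Latency-Optimal Coding

We first describe the channel near outage. Let $\psi$ be the log-density of $c_n$, and put

$$d=N\psi'(R)=N\Big(\frac{m-1}{u}+1-\frac{e^R}{a}\Big).$$

By (3), $d$ has order $m$. We describe a channel state by its *depth* $t$ and its *shape* $\delta$:

$$t=d(R-\bar c),\qquad \delta_n=c_n-\bar c.$$

Outage is the event $t>0$. Let $\nu$ be the law of $\delta$ given $t=0$, and set $\omega=m^{-1/8}$. We call $[R-2\omega,R+2\omega]$ the *window*.

**Lemma 1.** *Fix $A>0$.*

*(a) For every $t$, $\ \Pr[\|\delta\|_\infty>\omega\mid t]\le2N\exp\big(-\omega^2\sqrt{(m-1)/a}\big)$.*

*(b) Uniformly on $\{|t|\le A\log m,\ \|\delta\|_\infty\le\omega\}$, the law of $(t,\delta)$ is $(1+o(1))\,\epsilon e^{-t}\,\mathrm dt\,\nu(\mathrm d\delta)$.*

*(c) Uniformly for $|x|\le A\log m$, $\ \Pr[t\ge x]\cong\epsilon e^{-x}$.*

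*Proof:* The density of $c_n$ is strongly log-concave, and its logarithmic slope is nearly constant on the window. See Appendix A. ∎

### A. Latency Lower Bound for All Policies

**Theorem 1 (Latency Lower Bound).** *Under (3),*
$$D^*(M)-1\ge(1-o(1))\frac{\kappa\epsilon}{\lambda}.$$

*Proof:* States of a fixed shape form a degraded family. Let $t_i$ be the depth beyond which at least $i$ packets are lost. At unit power, the entropy power inequality forces $\sum_iw_it_i\le o(1)$. The expected loss is about $\epsilon\sum_ie^{-t_i}$, which is then at least about $\kappa\epsilon$. Power enters the bound linearly, so adapting it cannot help. Appendix B gives the complete argument. ∎

### B. Capacity-Aligned Layering

The optimal thresholds in this argument are

$$t_i^*=-\log(\kappa w_i).\tag{5}$$

They satisfy $\sum_iw_it_i^*=0$ and $t_{i+1}^*-t_i^*=h$. To attain the bound, one code must realize them for almost all shapes simultaneously.

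We use superposition coding over blocks of $B$ symbols per subcarrier. Let $U_\lambda,U_{\lambda-1},\dots,U_0$ be random variables such that $U_{i-1}$ contains $U_i$ and $U_0$ determines the input block $\mathbf x$. Draw an i.i.d. sequence of $\lfloor\ell/B\rfloor$ copies of $U_\lambda$. For $i=\lambda,\dots,1$, extend each $U_i$-sequence to a $U_{i-1}$-sequence, independently for each value of packet $i$. At a given channel state, put

$$\Phi_i=\frac{I(\mathbf x;\mathbf y\mid U_i)}{NB}-ih.$$

The following is the standard joint decoding rule for superposition codes [14].

**Lemma 2.** *If $\Phi_i>\Phi_k$ for all $i>k$, then packets $k+1,\dots,\lambda$ can be decoded with error probability tending to zero as $\ell\to\infty$.*

*Proof:* The hypothesis says that $I(U_k;\mathbf y\mid U_i)>B(i-k)L$ for all $i>k$. Accept a candidate if, for each such $i$, its accumulated information density given $U_i$ exceeds $\ell((i-k)L+\eta)$. For small $\eta>0$, the true candidate passes by the law of large numbers. There are $O(e^{\ell(i-k)L})$ candidates whose highest wrong packet is $i$, and each passes with probability at most $e^{-\ell((i-k)L+\eta)}$. A union bound finishes the proof. ∎

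Give packet $i$ the power $\theta_i-\theta_{i-1}$, where $0=\theta_0\le\dots\le\theta_\lambda=1$. With Gaussian layers, a subcarrier of capacity $c$ contributes

$$f_i(c)=\log\big(1+\theta_i(e^c-1)\big)\tag{6}$$

to $I(\mathbf x;\mathbf y\mid U_i)/B$. This function is curved, so $\sum_nf_i(c_n)$ depends on the shape as well as the depth. We remove the curvature by occasionally restricting a layer to a finite list.

Let $\chi_i=\sum_{j\le i}w_jt_j^*$. Choose $\theta_i$ so that the tangent to $f_i$ at $R-2\omega$ takes the value $ih+\chi_i/d$ at $R$. Let $\alpha_i$ be the slope of this tangent, and put $\Delta_i=f_i-f_{i-1}$. For $c$ in the window, define

$$\mu_i(c)=\frac{f_i'(c)-\alpha_i}{\Delta_i'(c)},\qquad1\le i<\lambda.\tag{7}$$

Appendix C shows that, for large $M$, the $\theta_i$ exist and the $\mu_i$ are distribution functions of measures with combined mass less than one.

**Definition 1.** The *capacity-aligned code* uses the following block distribution, independently on each subcarrier.

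1. Draw a label $Q$, equal to $(i,z)$ with probability $\mathrm d\mu_i(z)$ and empty otherwise.
2. Let the input be $\mathbf v_1+\dots+\mathbf v_\lambda$, with independent $\mathbf v_i\sim\mathcal{CN}(0,(\theta_i-\theta_{i-1})\mathbf I_B)$. If $Q=(i,z)$, generate $\mathbf v_i$ by first drawing a list of $\lceil e^{B\Delta_i(z)}\rceil$ independent vectors with this law and then selecting one uniformly.
3. Let $U_i$ consist of $Q$ and $\mathbf v_{i+1},\dots,\mathbf v_\lambda$, together with the list if its layer index is at least $i$.

**Definition 2.** Let $r=\lfloor(\log m-R)/(2h)\rfloor$. The policy *Capacity-Aligned Layering* (CAL) acts according to the backlog $b$.

- If $b=0$, it sends the new packets with the capacity-aligned code.
- If $b>0$, it sends the oldest $\lambda+\min(b,r)$ packets in one Gaussian code block.

Every frame uses a fresh shared codebook of mean power one.

*1) Packet Loss in One Frame:*

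**Lemma 3.** *Assume (3). For each $M$, take $B$ and then $\ell$ sufficiently large. The number $X$ of packets that the capacity-aligned code fails to deliver satisfies, uniformly in $1\le i\le\lambda$,*
$$\Pr[X\ge i]\le(1+o(1))\,\kappa\epsilon\,w_i.$$

*Proof:* The lists replace $f_i$ by a convex function that is affine on the window. The affine part gives the thresholds (5) for all small shapes. Convexity protects states in which one subcarrier fades deeply while the total capacity remains sufficient. See Appendix C. ∎

*2) Asymptotic Optimality:*

**Theorem 2 (Latency of CAL).** *Under (3), with $B$ and then $\ell$ sufficiently large for each $M$,*
$$D_{\mathrm{CAL}}-1\le(1+o(1))\frac{\kappa\epsilon}{\lambda}.$$

*Proof:* The loss in Lemma 3 has a geometric tail and $r\to\infty$, so almost all delayed packets leave in the next frame. Appendix D gives the drift calculation. ∎

**Theorem 3 (Large-Array Latency Limit).** *Under (3),*

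$$D^*(M)-1\cong\frac{\kappa\,\epsilon}{\lambda}.\tag{8}$$

*In particular, if $R\cong\rho\log M$ with $0<\rho<1$, then*

$$D^*(M)-1\cong\frac{h\exp\big(h/(e^h-1)\big)}{1-e^{-h}}\cdot\frac{\epsilon}{\rho\log M}.\tag{9}$$

*Proof:* Theorems 1 and 2 give (8). As $\lambda\to\infty$, $\log\kappa$ tends to the entropy of the geometric law with ratio $e^{-h}$, which is $h/(e^h-1)-\log(1-e^{-h})$. Substituting $\lambda=R/h$ gives (9). ∎

The weights (4) are not uniform when $\lambda\ge2$, so then $\kappa<\lambda$. An excess latency of $\epsilon$ is therefore first-order optimal only when a single packet arrives per frame.

## IV. The Limit of Gaussian Layers

For $N=1$ there is no shape, and the lists are unnecessary. For $N\ge2$, omitting them forfeits the logarithmic gain, however the $\theta_i$ are chosen.

**Theorem 4 (Gaussian Layering).** *Let $N\ge2$ and $R\cong\rho\log M$ with $0<\rho<1$. Use independent Gaussian layers with any power split $0=\theta_0\le\dots\le\theta_\lambda=1$ that is common to all subcarriers. Let $k$ be the smallest number of undecoded packets allowed by Lemma 2 at the realized channel state. Then*

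$$\frac{E[k]}{\lambda}\ge\Big(\min\Big\{1,\frac{1-\rho}{\rho}\Big\}-o(1)\Big)\epsilon.$$

*Proof:* In a typical outage, $\|\delta\|^2$ is much larger than $1/m$. The curvature of (6) then outweighs the spacing of the thresholds. See Appendix E. ∎

## V. Numerical Values

The evaluation in [1] uses 52 subcarriers and packets of 52 bits per OFDM symbol, so $h=\log2$. The table gives the constants in (8) for this packet size. They are asymptotic constants and do not come from a finite-array simulation.

| Packets per frame $\lambda$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\kappa$ | 1 | 1.89 | 3.47 | 3.97 | 4.00 |
| Excess latency relative to $\epsilon$ | 1 | 0.94 | 0.69 | 0.40 | 0.20 |

## VI. Conclusion

In the long-block model (1), the outage benchmark for excess latency can be improved by the factor $\lambda/\kappa$ and, to first order, by no more. The whole gain comes from the code used on a packet's first transmission. Power adaptation, hybrid ARQ and richer delayed feedback add nothing further at this order. Our proofs let the blocklength grow before the array does, and they do not determine how much of the gain survives with short codes.

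## Appendix A: Proof of Lemma 1

We use two standard facts. First, if a density $e^{-\phi}$ on a convex set satisfies $\nabla^2\phi\succeq\xi\mathbf I$, then a 1-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-\xi x^2/2}$ [15]. Second, marginals of log-concave densities are log-concave [16].

Up to a constant, $\psi(c)=(m-1)\log(e^c-1)+c-(e^c-1)/a$ for $c>0$. Hence

$$-\psi''(c)=\frac{(m-1)e^{-c}}{(1-e^{-c})^2}+\frac{e^c}{a}\ge2\sqrt{\frac{m-1}{a}}.\tag{10}$$

Given $t$, each $\delta_n$ has mean zero by symmetry. The first fact, applied on the hyperplane of fixed $\bar c$, gives (a).

On the window, $|\psi''|=O(m)$, because $R\ge h$ and $e^R=o(m)$. Thus $\psi'=(1+O(\omega))d/N$ there. In the region of (b),

$$\sum_n\psi(R+\delta_n-t/d)=\sum_n\psi(R+\delta_n)-t+O(\omega\log m).$$

Let $\varphi$ be the density of $t$. This identity proves (b) with $\varphi(0)$ in place of $\epsilon$. Together with (a), it gives $\varphi(t)\cong\varphi(0)e^{-t}$ uniformly on $|t|\le A\log m$, for every fixed $A$.

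Apply this with $A+1$. Since $\log\varphi$ is concave, its slope beyond $(A+1)\log m$ is at most $-1/2$. The mass beyond that point is therefore $O(\varphi(0)m^{-A-1})$. It follows that $\Pr[t\ge x]\cong\varphi(0)e^{-x}$ for $|x|\le A\log m$. Taking $x=0$ gives $\varphi(0)\cong\epsilon$, which completes (b) and (c). ∎

## Appendix B: Proof of Theorem 1

We use two published inequalities.

*Reverse hypercontractivity* [17]. Let $Z,Z'$ be independent standard Gaussian vectors, let $\mathcal A$ be a measurable set, and let $0<s<1$. Then

$$E\log\Pr\big[\sqrt{1-s}\,Z+\sqrt s\,Z'\in\mathcal A\mid Z\big]\ge s^{-1}\log\Pr[Z\in\mathcal A].\tag{11}$$

*Conditional entropy power inequality* [11], [14]. For $Y\in\mathbb C^{N\ell}$, let $\mathcal N(Y|U)=(\pi e)^{-1}\exp(\mathsf h(Y|U)/(N\ell))$, where $\mathsf h$ is differential entropy. If $Z$ is Gaussian and independent of $(Y,U)$, then

$$\mathcal N(Y+Z|U)\ge\mathcal N(Y|U)+\mathcal N(Z).\tag{12}$$

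Consider one frame, a deterministic encoder of $\lambda$ packets, and any decoder. Let $X$ count the wrong guesses. We will show that

$$E[X]\ge(1-o(1))\kappa\epsilon-\beta\,(E[\bar p]-1),\tag{13}$$

where $\beta>0$ does not depend on the code. Throughout, $M$ is large and $\ell$ exceeds a threshold depending only on $M$. All error terms are uniform over codes and shapes.

**Step 1: Classifying messages.** We may assume that each packet is guessed by the maximum a posteriori rule. Fix a shape with $\|\delta\|_\infty\le\omega$, and write

$$\sigma_n(t)=\big(e^{R+\delta_n-t/d}-1\big)^{-1}.$$

Increasing $t$ degrades the channel, so the expected number $\bar X(t)$ of wrong guesses is nondecreasing in $t$.

Let $T=\lceil2\log d\rceil$, and let $\mathcal T$ be the grid of spacing $1/m$ in $[-T,T]$. A *message* is a $\lambda$-tuple of packet values. For a given message, let $S_t$ be the set of packets guessed correctly at depth $t$ with probability at least $1/\ell$. Partition the messages into classes according to $(S_t)_{t\in\mathcal T}$. The number of classes is bounded independently of $\ell$. For each class, define

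$$J=\sum_{t\in\mathcal T}(\lambda-|S_t|)\big(e^{-t}-e^{-t-1/m}\big),\qquad \Lambda=\frac dN\sum_n\frac{p_n-1}{1+\sigma_n(T)},$$

where $p_n$ is the class average of $\|\mathbf x_n\|^2/\ell$. Note that $\Lambda\ge-d$. By monotonicity of $\bar X$,

$$\int_{-T}^{T+1/m}\bar X(t)e^{-t}\,\mathrm dt\ge E[J]-\lambda e^T/\ell.\tag{14}$$

We claim that every class of probability at least $1/\ell$ satisfies

$$e^{1/m}J\ge\kappa(1-\Lambda)-o(1).\tag{15}$$

If $|S_t|<\lambda$ at every grid point, then $J\ge e^T-1\ge\kappa(1+d)$, and (15) holds. Otherwise, let

$$t_i=\max\{t\in\mathcal T:|S_t|\ge\lambda-i+1\}\quad(1\le i\le\lambda),\qquad t_{\lambda+1}=T.$$

These depths are nondecreasing. At every grid point beyond $t_i$, at least $i$ packets are missing from $S_t$. Therefore

$$e^{1/m}J\ge\sum_{i=1}^\lambda e^{-t_i}-\lambda e^{-T}.\tag{16}$$

Choose distinct packets successively from $S_{t_\lambda},\dots,S_{t_1}$, and relabel them so that packet $i$ belongs to $S_{t_i}$.

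**Step 2: An entropy power chain.** Let $W=(W_1,\dots,W_\lambda)$ be uniform on the class, and put $s=\ell^{-1/2}$. Let $Y_i$ be the codeword plus Gaussian noise with variances $(1-s)\sigma_n(t_i)$.

Add independent noise with variances $s\sigma_n(t_i)$ to $Y_i$, and apply the decoder for depth $t_i$. Let $q(\cdot|Y_i)$ be the conditional law of its guess of packet $i$. Applying (11) to each message gives

$$H(W_i|Y_i)\le-E\log q(W_i|Y_i)\le\sqrt\ell\log\ell.$$

The class contains at least a fraction $1/\ell$ of all messages, so $H(W_i|W_{i+1},\dots,W_\lambda)\ge\ell L-\log\ell$. Hence

$$I(W_i;Y_i\mid W_{i+1},\dots,W_\lambda)\ge N\ell\,(h-2\ell^{-1/2}\log\ell).$$

Put $\mathcal N_i=\mathcal N(Y_i|W_i,\dots,W_\lambda)$, with no conditioning when $i=\lambda+1$. Then $\mathcal N_1=(1-s)\,\mathrm{GM}\,\sigma_n(t_1)$, and (12) yields

$$\mathcal N_{i+1}\ge e^{h-2\ell^{-1/2}\log\ell}\,\mathcal N_i+(1-s)\,\mathrm{GM}\big(\sigma_n(t_{i+1})-\sigma_n(t_i)\big).$$

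The Gaussian maximum entropy bound gives $\mathcal N_{\lambda+1}\le\mathrm{GM}(p_n+\sigma_n(T))$. Iterating, for large $\ell$ we obtain

$$\mathrm{GM}\big(p_n+\sigma_n(T)\big)\ge(1-d^{-2})\,e^R\Big[\mathrm{GM}\,\sigma_n(t_1)+\sum_{i=1}^\lambda e^{-ih}\,\mathrm{GM}\big(\sigma_n(t_{i+1})-\sigma_n(t_i)\big)\Big].\tag{17}$$

**Step 3: Linearization.** Let $v=\mathrm{GM}\,\sigma_n(0)$. On $[-T,T]$,

$$\sigma_n'(t)=\frac{\sigma_n(t)(1+\sigma_n(t))}{d}=(1+O(\omega))\frac{\sigma_n(0)}{ud}.$$

Summation by parts gives

$$t_1+\sum_{i=1}^\lambda e^{-ih}(t_{i+1}-t_i)=u\sum_{i=1}^\lambda w_it_i+e^{-R}T.$$

Since $\omega T\to0$, the right side of (17) equals

$$ve^R\Big[1+\frac{\sum_iw_it_i+e^{-R}T/u+o(1)}{d}\Big].$$

By the arithmetic–geometric mean inequality, the left side is at most $(1+\Lambda/d)\,\mathrm{GM}(1+\sigma_n(T))$. Moreover,

$$\mathrm{GM}(1+\sigma_n(T))=e^{R-T/d}\,\mathrm{GM}\,\sigma_n(T)=ve^R\Big[1+\frac{e^{-R}T/u+o(1)}{d}\Big].$$

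Dividing gives $\sum_iw_it_i\le\Lambda+o(1)$. Jensen's inequality now yields

$$\sum_ie^{-t_i}=\sum_iw_i\,e^{-t_i-\log w_i}\ge\kappa\, e^{-\sum_iw_it_i}\ge\kappa(1-\Lambda)-o(1).$$

With (16), this proves (15).

**Step 4: Averaging.** For fixed $M$, the classes of probability below $1/\ell$ have total probability tending to zero as $\ell\to\infty$. On them, (15) fails by at most $\kappa(1+d)$. Thus (14) gives

$$\int_{-T}^{T+1/m}\bar X(t)e^{-t}\,\mathrm dt\ge e^{-1/m}\kappa\,(1-E[\Lambda])-o(1).$$

Integrate over $\|\delta\|_\infty\le\omega$, using Lemma 1(a) and (b). The encoder does not know $\delta$, so the overall mean powers $E[p_n]$ do not depend on $\delta$. Since $\nu$ is permutation invariant, the integral of $1/(1+\sigma_n(T))$ is the same for every $n$. The power term is therefore a code-independent positive multiple of $E[\bar p]-1$. This proves (13).

Finally, take any policy and any frame $j$. Condition on the common randomness, the older packets and all earlier observations. The new packets, gains and noise are independent of this information, so (13) applies. The backlog $b_j$ is at least the number of new packets guessed wrongly. Averaging over the conditioning and over $j$, and using the power constraint in (2), proves the theorem. ∎

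## Appendix C: Proof of Lemma 3

**Step 1: The code is well defined.** From (6),

$$f_i'(c)=\frac{1-e^{-f_i(c)}}{1-e^{-c}}\in[0,1],\qquad f_i''=f_i'(1-f_i').\tag{18}$$

As $\theta_i$ runs from $0$ to $1$, the tangent value $f_i(R-2\omega)+2\omega f_i'(R-2\omega)$ increases continuously from $0$ to $R$. The $\chi_i$ are bounded, and $\chi_0=\chi_\lambda=0$. For large $M$, the targets $ih+\chi_i/d$ therefore determine $0=\theta_0<\dots<\theta_\lambda=1$. By (18), each $\Delta_i$ is strictly increasing.

On the window, $f_i=ih+O(\omega)$. Hence, uniformly in $i$,

$$\Delta_i'(c)=\frac{e^{-f_{i-1}(c)}-e^{-f_i(c)}}{1-e^{-c}}=(1+O(\omega))\,w_i.\tag{19}$$

Also $0\le f_i''\le1-f_i'=\sum_{j>i}\Delta_j'=O(w_i)$ there. It follows that $\mu_i(R-2\omega)=0$ and $0\le\mu_i=O(\omega)$. Differentiating (7) gives

$$\mu_i'=\frac{(1-\mu_i)f_i''+\mu_if_{i-1}''}{\Delta_i'}\ge0.$$

The combined mass is $O(\lambda\omega)=o(1)$, as Definition 1 requires. We extend $\mu_i$ by constants outside the window.

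**Step 2: The mutual informations are aligned.** Consider a subcarrier of capacity $c$. If $Q$ does not name layer $i$, then $\mathbf v_1,\dots,\mathbf v_i$ are independent Gaussian vectors given $U_i$. This holds even when a layer $j<i$ uses a list, because $U_i$ does not reveal that list. The conditional mutual information is then $Bf_i(c)$.

If $Q=(i,z)$, the chain rule gives $Bf_{i-1}(c)+I(\mathbf v_i;\mathbf y|U_i)$. The last term is the mutual information of a random Gaussian code of rate $\Delta_i(z)$ on a Gaussian channel of capacity $\Delta_i(c)$. Divided by $B$, it tends to $\min\{\Delta_i(z),\Delta_i(c)\}$. The upper bound is immediate. For the lower bound, split the list into sublists of any rate below this minimum, reveal which sublist is used, and apply the random coding theorem and Fano's inequality.

As $B\to\infty$, the subcarrier's contribution to $I(\mathbf x;\mathbf y|U_i)/B$ therefore tends to

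$$g_i(c)=f_i(c)-\int\big(\Delta_i(c)-\Delta_i(z)\big)^+\,\mathrm d\mu_i(z),$$

with $g_0=0$ and $g_\lambda(c)=c$. For $1\le i<\lambda$,

$$g_i'=f_i'-\mu_i\Delta_i'=(1-\mu_i)f_i'+\mu_if_{i-1}'.$$

This derivative is continuous, and by (7) it equals $\alpha_i$ on the window. Outside the window $\mu_i$ is constant, so $g_i'$ is nondecreasing there. Thus $g_i$ is convex. For all $0\le i\le\lambda$ and $c>0$,

$$g_i(c)\ge ih+\chi_i/d+\alpha_i(c-R),\quad\text{with equality on the window.}\tag{20}$$

**Step 3: Decoding thresholds.** Put $\hat t_j=w_jt_j^*/(\alpha_j-\alpha_{j-1})$. By (19), $\hat t_j=t_j^*+O(\omega\log m)$, so these numbers increase with $j$. Averaging (20) over the subcarriers shows that the limits of the $\Phi_i$ as $B\to\infty$ satisfy

$$d\cdot\Phi_i\ge\chi_i-\alpha_it=\sum_{j\le i}(\alpha_j-\alpha_{j-1})(\hat t_j-t).\tag{21}$$

Equality holds when every $c_n$ is in the window. There are three cases.

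- If $t<\hat t_1$, then $\Phi_i>0=\Phi_0$ for all $i\ge1$, whatever the shape. Lemma 2 applies with $k=0$.
- If $\hat t_k\le t<\hat t_{k+1}$ and $\|\delta\|_\infty\le\omega$, then (21) is an equality. Thus $\Phi_i>\Phi_k$ for all $i>k$, and Lemma 2 applies with this $k$.
- If $t\ge\hat t_\lambda$, we use the trivial bound $X\le\lambda$.

At each state covered by the first two cases, the strict inequalities persist for all large $B$. By dominated convergence, taking $B$ and then $\ell$ large makes the remaining decoding error probability at most $\epsilon/m^2$. Hence

$$\Pr[X\ge i]\le\Pr[t\ge\hat t_i]+\Pr[t\ge\hat t_1,\ \|\delta\|_\infty>\omega]+\epsilon/m^2.$$

By Lemma 1(c), the first term is $(1+o(1))\epsilon e^{-t_i^*}=(1+o(1))\kappa\epsilon w_i$. By Lemma 1(a) and (c), the second is $o(\epsilon/m^2)$. Finally, (3) gives $w_i\ge1/m$ for large $M$, so the last two terms are negligible uniformly in $i$. ∎

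## Appendix D: Proof of Theorem 2

By (3), $r\to\infty$ and $e^{R+rh}=o(m)$. Both $r$ and $\lambda$ are $O(\log m)$. A frame with backlog has rate at most $R+rh$, so it is in outage only if some $G_n\le e^{R+rh}/a$. Since $\Pr[G_n\le x]\le x^m/m!\le(ex/m)^m$, its error probability is at most $e^{-m}$ for large $M$ and $\ell$.

Define $V(b)=\sum_{i=1}^b\lceil i/r\rceil$. Then $V(b)-V((b-r)^+)=b$. For $b\ge1$ we also have

$$V(b+\lambda)-V((b-r)^+)\le(\lambda+r)(b+\lambda)\le(\lambda+r)(1+\lambda)\,b.$$

From backlog $b\ge1$, a success leaves at most $(b-r)^+$ packets and a failure leaves at most $b+\lambda$. Therefore

$$E[V(b_{j+1})\mid b_j=b]\le V(b)-\big(1-O(e^{-m}\log^2m)\big)\,b.$$

From backlog zero, Lemma 3 gives

$$E[V(X)]=\sum_i\lceil i/r\rceil\Pr[X\ge i]\le(1+o(1))\kappa\epsilon\sum_iw_i\Big(1+\frac ir\Big)=(1+o(1))\kappa\epsilon,$$

because $\sum_iiw_i$ is bounded. Combining the two cases,

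$$E[V(b_{j+1})]-E[V(b_j)]\le(1+o(1))\kappa\epsilon-(1-o(1))E[b_j].$$

Sum over $j$, use $V\ge0$ and $V(b_0)=0$, and substitute into (2). ∎

## Appendix E: Proof of Theorem 4

Here $\Phi_i=N^{-1}\sum_nf_i(c_n)-ih$, and $k$ is the largest minimizer of $\Phi_i$. We may assume $E[k]\le\lambda\epsilon$, since otherwise the claim holds. Put $\zeta=\max\{\rho,1-\rho\}$ and fix $\eta\in(0,1-\zeta)$.

**Step 1: The size of a typical shape.** By (10), $|\psi''|=m^{\zeta+o(1)}$ on the window. On the hyperplane $\sum_n\delta_n=0$, the density of $\nu$ is maximal at zero, by concavity of $\psi$. For $\|\delta\|_\infty\le\omega$, it is at least its maximum times $\exp(-m^{\zeta+o(1)}\|\delta\|^2)$. By Lemma 1(a), the maximum is at least one for large $M$. Consequently,

$$\nu\big(\|\delta\|^2\le1/m\big)\ge m^{-N},\qquad \nu\big(\|\delta\|^2\le m^{-\zeta-\eta/2}\big)\to0.\tag{22}$$

The first bound holds because that ball has volume of order $m^{-(N-1)/2}$. For the second, compare volumes with the ball $\|\delta\|^2\le m^{-\zeta-\eta/4}$, on which the density is asymptotically constant. This comparison uses $N\ge2$.

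**Step 2: A constraint on the power split.** By (22) and Lemma 1(b), the states with $|t|\le(N+1)\log m$ and $\|\delta\|^2\le1/m$ have probability at least $(1-o(1))m\epsilon$. This exceeds $\lambda\epsilon\ge\Pr[k\ge1]$, so one of these states has $k=0$. At that state every $\Phi_i$ is nonnegative. Taylor expansion about $\bar c$, with $0\le f_i'\le1$ and $f_i''\le1/4$, gives

$$f_i(R)\ge ih-O(m^{-1}\log m)\quad\text{for all }i.\tag{23}$$

**Step 3: Typical outages lose many packets.** Consider the states with

$$0<t\le\log m,\qquad\|\delta\|_\infty\le\omega,\qquad\|\delta\|^2>m^{-\zeta-\eta/2}.$$

By (22) and Lemma 1, their probability is $(1-o(1))\epsilon$. At such a state $\Phi_\lambda=-t/d<0=\Phi_0$, so $k\ge1$ and $\Phi_k<0$.

Suppose that $kh\le(1-\zeta-\eta)\log m$. Then $R-kh\to\infty$. Since $f_k$ is 1-Lipschitz, (23) and $\Phi_k<0$ imply that $f_k=kh+o(1)$ on the window. By (18), throughout the window,

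$$f_k''\ge(1-e^{-h}-o(1))\,e^{-kh}\ge C\,m^{-1+\zeta+\eta}$$

for a constant $C>0$. Taylor expansion about $\bar c$ and (23) now give

$$\Phi_k\ge-O(m^{-1}\log m)+\frac{C}{2N}\,m^{-1+\eta/2}>0,$$

a contradiction. Hence $kh>(1-\zeta-\eta)\log m$ at all these states. Since $\lambda h\cong\rho\log m$,

$$\frac{E[k]}\lambda\ge(1-o(1))\,\frac{1-\zeta-\eta}{\rho}\,\epsilon.$$

Letting $\eta\to0$ completes the proof. ∎
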